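# Generalization in Graph Neural Networks: The Exact Depth Exponent and Its Dependence on Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Norm-based generalization bounds for graph neural networks grow like $\|P\|^L$, where $P$ is the diffusion matrix and $L$ is the depth. Ju, Li, Sharma and Zhang matched this rate on the complete graph. We determine the optimal base of the exponential for every diffusion matrix, every nonlinear Lipschitz activation and every width. The lower bound applies to all learning algorithms.

The optimal base turns out to depend on the width. For every $h$, we construct a signed diffusion matrix on $O(h)$ nodes on which networks of width $h$ have sample complexity independent of depth. Networks that are wider by a constant factor, with the same spectral norms, need $1.5^L$ samples. Width linear in the number of nodes always suffices to approach the largest possible base, which is a quadratic Lyapunov rate. For monotone activations, the spectral norm gives the correct base if and only if it equals the spectral radius. Both can be wrong by polynomial factors, even for mean-centered aggregation on an undirected graph.

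## 1 Introduction

A generalization bound for a graph neural network (GNN) should explain how the graph affects the amount of data needed for learning. In deep networks, the dominant term of a norm-based bound is exponential in the number of layers. The base of this exponential therefore matters more than any other part of the bound.

Garg et al. [10] and Liao et al. [12] expressed the base through the maximum degree. Ju et al. [11] replaced the degree by the spectral norm of the diffusion matrix $P$, and gave a matching instance on the complete graph. On that graph, the degree, the spectral norm and the spectral radius coincide. The instance thus leaves open how far the bound can be improved for a given $P$.

As a concrete example, consider a network that sums over neighbors and then subtracts the mean over all nodes, as graph normalization layers do [7]. Its diffusion matrix is signed and is not symmetric. Directional derivative filters [2] and signed directed graphs give other matrices of this kind. Their spectral norm can be much larger than their spectral radius, because of cancellations between successive layers. A nonlinear activation can undo some of these cancellations. We determine how much it can undo, and show that the answer depends on the number of channels.

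**Our Contribution.** We prove three results.

- First, we identify the optimal base $\gamma_h(P)$ for networks of width $h$. Every larger base gives a valid bound (Theorem 3.1). When $\gamma_h(P)>1$, no learning algorithm achieves a smaller one (Theorem 3.5).
- Second, we construct graphs on which widening by a constant factor multiplies the base by nearly $\sqrt{\pi/2}$. The sample complexity then changes from bounded to exponential in the depth (Theorem 3.2). Hence no bound in which the width enters only as a prefactor is tight at all widths.
- Third, we characterize the base for wide networks and show that the width needed to approach it is linear in the number of nodes (Theorem 3.3). We also determine when the spectral norm is optimal (Theorem 3.4).

## 2 Related Work

**Generalization Bounds:** Our upper bound uses the layerwise covering scheme of Bartlett, Foster and Telgarsky [1], in a norm adapted to the graph. Vardi, Shamir and Srebro [18] and Magen and Shamir [14] study when norm constraints give width-independent guarantees for feedforward networks. Our separation concerns a different effect, in which width changes the growth rate in depth.

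**Generalization in Graph Neural Networks:** The closest work is [11]. Sun and Lin [16] removed its smoothness assumptions and kept the base $\|P\|$. Yi [21] states bounds for graph convolutional networks in terms of $\|P^L\mathbf 1\|$, and notes that this quantity does not grow under mean aggregation. In all of these bounds, the base is independent of the width.

**Switched Linear Systems:** The joint spectral radius and its approximation by quadratic Lyapunov functions are classical, and the two can differ for general matrix families [5, 6]. Wu et al. [20] used the joint spectral radius to study oversmoothing. Shalit and Shamovich [15] characterized joint similarity to contractions by the spectral radius of a tensor lift. The duality step in Theorem 3.3 is an elementary finite-dimensional relative of their theorem.

The inequality in Theorem 3.4(c) uses the Gaussian argument behind the matrix cube theorem of Ben-Tal and Nemirovski [4]. A close variant appears in work of Tselishchev [17]. We do not claim that argument as new.

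## 3 The Optimal Base for Graph Neural Networks

We first describe the model. We then state the main results, compare them with earlier bounds, and give the general lower bound.

### 3.1 Problem setup

An input consists of a diffusion matrix $P\in\mathbb R^{n\times n}$ and node features $X\in\mathbb R^{n\times d}$. We study the message-passing network of [11], with its two inner mappings set to the identity. Starting from $H_0=X$, it computes
$$
Y_t=XU_t+PH_{t-1}W_t,\qquad H_t=\phi(Y_t)\quad(1\le t\le L),\qquad f=\tfrac1n\mathbf 1^\top H_Lw .
$$
All hidden layers have width $h$. The class $\mathcal H_{L,h}$ consists of the networks with $\|U_t\|,\|W_t\|,\|w\|\le1$. A different bound $\|W_t\|\le s$ amounts to replacing $P$ by $sP$.

The activation $\phi$ acts entrywise. It is Lipschitz and nonlinear, with $\phi(0)=0$. Let $\alpha<\beta$ be the infimum and supremum of its difference quotients, and put
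$$
\kappa=\max(|\alpha|,|\beta|),\qquad \tau=\tfrac12(\beta-\alpha),\qquad m=\tfrac12(\alpha+\beta).
$$
For ReLU and tanh, $[\alpha,\beta]=[0,1]$.

We write $\mathcal L(f)$ for the expected loss and $\hat{\mathcal L}(f)$ for the average loss on $N\ge2$ independent examples. Upper bounds hold for every $1$-Lipschitz loss with values in $[0,1]$. Lower bounds use the loss $\min(1,|f-y|)$. A distribution is *realizable* if some network in the class has zero loss on it. As in the leading term of the bound in [11], the feature dimension $d$ is unrestricted.

**Notations.** We use $\|\cdot\|$ for the Euclidean and spectral norms, $\rho(\cdot)$ for the spectral radius, and $\odot$ for the entrywise product. For $Q\succ0$, let $\|Z\|_Q=\|Q^{1/2}Z\|_F$. Let $\mathcal S$ be the set of $n\times n$ diagonal matrices with diagonal entries in $[\alpha,\beta]$.

### 3.2 Main results

To see what the base should measure, take ReLU and
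$$
P=\begin{pmatrix}1&-1\\1&-1\end{pmatrix}.
$$
Here $\|P\|=2$ and $P^2=0$. If the activation switches off the second node, a perturbation proportional to $\mathbf 1$ passes through every layer unchanged. It cannot be made to grow exponentially, so the relevant rate is $1$.

In general, a *layer map* is a linear map on $\mathbb R^{n\times h}$ of the form
$$
T(Z)=P(J\odot Z)W,\qquad J\in[\alpha,\beta]^{n\times h},\quad W\in\mathbb R^{h\times h},\quad \|W\|\le1 .
$$
We call the entries of $J$ *gates*. The joint spectral radius of these maps is
$$
\gamma_h(P)=\lim_{k\to\infty}\ \sup_{T_1,\dots,T_k}\|T_k\cdots T_1\|^{1/k}.
$$
Define also
$$
\Psi_L(\lambda)=\Big(\sum_{t=1}^L\Big(\sum_{k=L-t}^{L-1}\lambda^k\Big)^{2/3}\Big)^{3/2}.
$$
This is at most $L^{5/2}\lambda^{L-1}$ when $\lambda\ge1$. It is bounded uniformly in $L$ when $\lambda<1$.

**Theorem 3.1.** *Fix $\phi,P,h$ and $\lambda>\gamma_h(P)$. There is a constant $C$ such that the following holds for all $L,N,d,B$ and every distribution with $\|X\|\le B$. With probability at least $1-\delta$, every $f\in\mathcal H_{L,h}$ satisfies*
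$$
\mathcal L(f)\le\hat{\mathcal L}(f)+\frac{CB\,\Psi_L(\lambda)\log N}{\sqrt N}+\sqrt{\frac{\log(1/\delta)}{2N}} .
$$

Our main construction shows that the dependence of $\gamma_h$ on $h$ cannot be ignored.

**Theorem 3.2.** *Fix $\phi$ and $1<\lambda<\sqrt{\pi/2}$. There are constants $C,c>0$ with the following property. For every $h$, there are a diffusion matrix $P$ on at most $Ch$ nodes with $P^2=0$, a width $k\le Ch$, and a feature bound $B\le Ch$, such that*
$$
\gamma_h(P)<1<\lambda\le\gamma_k(P).
$$
*Moreover, for all $L$ and $N$:*

*(a) For every distribution with $\|X\|\le B$, with probability at least $1-\delta$, every $f\in\mathcal H_{L,h}$ satisfies*
$$
\mathcal L(f)\le\hat{\mathcal L}(f)+\frac{Ch^2\log N}{\sqrt N}+\sqrt{\frac{\log(1/\delta)}{2N}} .
$$

*(b) Every learning algorithm has expected test loss at least $c\min(1,\lambda^L/\sqrt N)$ on some distribution with $\|X\|\le B$ that is realizable by $\mathcal H_{L,k}$.*

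Take $\lambda^2=1.5$. Then $\tilde O(h^4)$ examples suffice for constant accuracy at width $h$, whatever the depth. At width $k=O(h)$, at least $1.5^L$ examples are necessary. The separation begins at depth $O(\log h)$.

We next describe the limit of large width. Let
$$
\gamma(P)=\inf\{\lambda>0:\ \text{some } Q\succ0 \text{ satisfies } SP^\top QPS\preceq\lambda^2Q\ \text{ for all } S\in\mathcal S\}.
$$

**Theorem 3.3.** *For every $P\in\mathbb R^{n\times n}$, we have $\gamma_1(P)\le\gamma_2(P)\le\dots\le\gamma(P)$, and $\gamma_h(P)=\gamma(P)$ once $h>n(n+1)/2$. For $0<\epsilon<1$ and $h\ge2n/\epsilon^2$,*
$$
\gamma_h(P)\ge\frac{1-\epsilon}{1+\epsilon}\,\gamma(P).
$$

Thus width $O(n)$ always comes within one percent of the limit. By Theorem 3.2, width $o(n)$ does not always do so.

### 3.3 Comparison with prior art

Let $\mu(P)=\inf_\Lambda\|\Lambda P\Lambda^{-1}\|$, where $\Lambda$ ranges over positive diagonal matrices. This quantity can be computed by bisection and semidefinite programming. Let $K_G<1.79$ be the real Grothendieck constant.

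**Theorem 3.4.** *For every $P$ and $h$:*

*(a) $\kappa\rho(P)\le\gamma_h(P)\le\gamma(P)\le\kappa\mu(P)\le\kappa\|P\|$. If $P$ is symmetric or entrywise nonnegative, then $\gamma_h(P)=\kappa\rho(P)$.*

*(b) If $\phi$ is nondecreasing, then $\gamma_h(P)=\kappa\|P\|$ if and only if $\rho(P)=\|P\|$.*

*(c) $\gamma(P)\ge\frac{\beta-\alpha}{\pi}\,\mu(P)$, and this constant is optimal for every $\phi$.*

*(d) $\gamma(P)\le K_G(\kappa/\tau)\,\gamma_1(P)$.*

By (a), the matrix in Theorem 3.2 must be both signed and nonsymmetric. By (d), width can change the base by at most a constant factor.

The following table summarizes the comparison for ReLU and tanh. Here $A$ is an adjacency matrix and $D$ is its degree matrix.

| Diffusion matrix | Spectral radius | **Optimal base** | Base in [11, 16] |
|---|---|---|---|
| Any symmetric $P$ | $\Vert P\Vert$ | $\Vert P\Vert$ | $\Vert P\Vert$ |
| $D^{-1}A$ on a star | $1$ | $1$ | $\sqrt{n-1}$ |
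| Centered adjacency (Corollary 4.4) | $O(n^{1/2})$ | $\Theta(n^{3/4})$ | $\Theta(n^{7/8})$ |
| Theorem 3.2, width $h$ | $0$ | $<1$ | $\approx2\lambda$ |
| Theorem 3.2, width $k$ | $0$ | $\ge\lambda$ | $\approx2\lambda$ |

### 3.4 A matching lower bound

**Theorem 3.5.** *Fix $\phi,P,h$ and $1<\lambda<\gamma_h(P)$. There are $B,c>0$ such that, for all $L$ and $N$, every learning algorithm has expected test loss at least*
$$
c\min\big(1,\lambda^L/\sqrt N\big)
$$
*on some distribution with $\|X\|\le B$ that is realizable by $\mathcal H_{L,h}$.*

Applied to an algorithm that returns a network with zero training loss, this is also a lower bound on the generalization gap. The lower bound of [11] concerns a fixed linear network on the complete graph, with a loss whose range grows with the depth. Theorem 3.5 holds for each prescribed graph and activation, with a loss in $[0,1]$.

**Remark 3.6.** The hard distributions have feature dimension $n+2Nh$. Some growth in the dimension is necessary, since for fixed $d$ and $h$, counting parameters gives a bound polynomial in $L$. Our lower bounds concern guarantees that are uniform in $d$.

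**Remark 3.7.** The introduction of [11] describes the graph factor as $\|P^L\|$, whereas its theorem uses $\|P\|^L$. The two agree for symmetric matrices. Since $P^2=0$ in Theorem 3.2, the former cannot replace the latter in a bound that is uniform in $d$ and covers signed matrices.

## 4 Proof Techniques and Extensions

The argument has two parts. The first relates learning to products of layer maps. The second constructs layer maps whose growth requires many channels.

**Part I:** *From layer maps to learning.* The following bound allows the graph and its size to vary between examples.

**Lemma 4.1.** *Suppose each input $(X,P)$ is assigned a matrix $Q\succ0$ such that, for all $k\ge0$, all $Z$ and all layer maps,*
$$
\|T_k\cdots T_1Z\|_Q\le C_0\lambda^k\|Z\|_Q,\qquad
\max_{S\in\mathcal S}\frac{\|Q^{-1/2}S\mathbf 1\|}{n}\big(\|X\|_Q+\|PX\|_Q\big)\le K .
$$
*Let $r\ge1$. With probability at least $1-\delta$, every $f\in\mathcal H_{L,h}$ whose weight matrices have Frobenius norm at most $r$ satisfies*
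$$
\mathcal L(f)\le\hat{\mathcal L}(f)+\frac{C\,C_0^2Kr\sqrt h\,\Psi_L(\lambda)\log N}{\sqrt N}+\sqrt{\frac{\log(1/\delta)}{2N}},
$$
*where $C$ is an absolute constant.*

The choice $Q=I$, $C_0=1$, $\lambda=\kappa\|P\|$ gives a spectral norm bound of the form in [11]. In the other direction, one growing trajectory is enough to make learning hard.

**Lemma 4.2.** *Let $\alpha<\alpha'<\beta'<\beta$ and $\lambda\ge1$. Suppose $Z_{t+1}=T_tZ_t$ for layer maps with gates in $[\alpha',\beta']$. Suppose the absolute values of the entries of $Z_t$ have maximum at most $\lambda^{t-1}$ and mean at least $c_0\lambda^{t-1}$. Then every learning algorithm has expected test loss at least*
$$
c\,c_0\min\big(1,\lambda^{L-1}/\sqrt N\big)
$$
*on some realizable distribution with $\|X\|\le C(1+\|P\|)\sqrt{nh}$. The constants $c,C$ depend only on $\phi,\alpha',\beta'$.*

**Proof Sketch.** The terms $XU_t$ place each neuron at a point where a secant of $\phi$ has the prescribed slope. One weight matrix stores $2N$ bits at amplitude of order $N^{-1/2}$. The input selects one bit, and the trajectory amplifies it.

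**Part II:** *Growth that requires width.* We take $P$ proportional to $\Xi F\Upsilon^\top$. The matrices $\Xi$ and $\Upsilon$ are normalized $n\times k$ random sign matrices with orthogonal ranges, and $F$ is a random orthogonal matrix. The gates must move the signal from the range of $\Xi$ to the range of $\Upsilon$.

With $k$ channels, each column of $\Xi$ can be turned into the corresponding column of $\Upsilon$. With few channels, this is efficient only for coefficient vectors concentrated on a few coordinates. The matrix $F$ spreads out every such vector, so a loss follows in the next layer. The next lemma measures that loss.

Let $\omega=\sqrt{2/\pi}$. For $I\subseteq[k]$, let $M_I$ be the diagonal matrix with entries $1$ on $I$ and $\omega$ elsewhere.

**Lemma 4.3.** *If $\xi$ is uniform on $\{\pm1\}^k$, then for all $a\in\mathbb R^k$ and $I\subseteq[k]$,*
$$
\mathbb E|\langle\xi,a\rangle|\le\|M_Ia\|+3\max_{j\notin I}|a_j| .
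$$

### 4.1 Extensions

**Mean-centered aggregation.** The spectral radius and the spectral norm can both be far from the optimal base on unweighted undirected graphs.

**Corollary 4.4.** *Fix $\phi$. For infinitely many $n$, there is an undirected graph, with self-loops allowed, such that $P=(I-\frac1n\mathbf 1\mathbf 1^\top)A$ satisfies, for every $h$,*
$$
\rho(P)=O(n^{1/2}),\qquad\gamma_h(P)=\Theta(n^{3/4}),\qquad\|P\|=\Theta(n^{7/8}).
$$

## 5 Conclusion

We determined the optimal base of the exponential in norm-based generalization bounds for message-passing networks. For symmetric and nonnegative diffusion matrices, it is $\kappa$ times the spectral radius. For general matrices it can increase with the width, until the width is comparable to the number of nodes.

Two questions remain. The largest possible ratio $\gamma/\gamma_1$ lies between $\sqrt{\pi/2}$ and $K_G\kappa/\tau$, and we do not know its value. We also do not know the exact base when the inner mappings of the general model in [11] are nonlinear.

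## A Proofs

**Organization.** Appendices A.1 and A.2 prove the upper and lower bounds. Appendix A.3 gives the width construction. Appendices A.4–A.6 compute and compare the bases.

We use standard concentration, covering and Rademacher complexity estimates (see [1, 19]), together with the following results.

- **Berger–Wang [5].** The joint spectral radius of a bounded set of matrices equals the supremum of $\rho(T_p\cdots T_1)^{1/p}$ over all finite products from the set.
- **Douglas [9].** If $MM^\top\preceq M'M'^\top$, then $M=M'W$ for some $W$ with $\|W\|\le1$.
- **Batson–Spielman–Srivastava [3].** Let $\Sigma=\sum_jv_jv_j^\top$ with $v_j\in\mathbb R^p$, and let $0<\epsilon<1$. There are weights $s_j\ge0$, at most $\lceil p/\epsilon^2\rceil$ of them nonzero, with $(1-\epsilon)^2\Sigma\preceq\sum_js_jv_jv_j^\top\preceq(1+\epsilon)^2\Sigma$.
- **Krivine [13, Theorem 1.f.14].** Let $\|\cdot\|_*$ be a norm on $\mathbb R^n$ that is monotone in the absolute values of the coordinates. With operations taken entrywise, $\|(\sum_q(Px_q)^2)^{1/2}\|_*\le K_G\|P\|_{*\to*}\|(\sum_qx_q^2)^{1/2}\|_*$.
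- **Normal approximation [8].** Let $X_j$ be independent and centered, with total variance $1$, and let $g$ be standard normal. For $1$-Lipschitz $u$, we have $|\mathbb Eu(\sum_jX_j)-\mathbb Eu(g)|\le3\sum_j\mathbb E|X_j|^3$.

### A.1 Proof of the upper bound (Lemma 4.1 and Theorem 3.1)

*Proof of Lemma 4.1.* Rescale each $Q$ so that $\max_S\|Q^{-1/2}S\mathbf 1\|=n$. Then $\|X\|_Q+\|PX\|_Q\le K$. Cauchy–Schwarz in each column gives
$$
\big\|\tfrac1n\mathbf 1^\top(J\odot Z)\big\|\le\|Z\|_Q. \tag{1}
$$

For any $Y,Y'$, we can write $\phi(Y)-\phi(Y')=J\odot(Y-Y')$ with gates in $[\alpha,\beta]$. This has two consequences.

First, changing $Y_t$ by $Z$ changes the output by at most $C_0\lambda^{L-t}\|Z\|_Q$.

Second, taking $Y'=0$ shows that $Y_t=XU_t+T(Y_{t-1})$ and $PH_{t-1}=T'(Y_{t-1})$ for some layer maps $T,T'$, when $t\ge2$. Write $Y_t=E_tV_t$, where $E_t=[X,\ PH_{t-1}]$ and $V_t$ stacks $U_t$ on $W_t$. Unrolling the recursion gives
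$$
\|Y_t\|_Q,\ \|E_t\|_Q\le m_t:=C_0K\sum_{k=0}^{t-1}\lambda^k .
$$

Fix the sample and the weights of the first $t-1$ layers. Let $E$ stack the matrices $N^{-1/2}Q^{1/2}E_t$ over the sample, so that $\|E\|_F\le m_t$. Let $G$ be a standard Gaussian matrix with $h$ columns. The set of matrices $EV_t$ with admissible $V_t$ has Gaussian width at most
$$
\sqrt2\,r\,\mathbb E\|E^\top G\|_F\le\sqrt{2h}\,r\,m_t .
$$
By Sudakov's inequality, this set has an $\epsilon_t$-net, given by admissible weights, of logarithmic size at most $Chr^2m_t^2/\epsilon_t^2$.

Round the layers in order, each time using the net determined by the layers already rounded. Rounding layer $t$ changes the output by at most $C_0\lambda^{L-t}\epsilon_t$ in the empirical $L_2$ norm. Put $b_t=C_0\lambda^{L-t}m_t$, and allot to layer $t$ the output error
$$
\frac\epsilon2\cdot\frac{b_t^{2/3}}{\sum_jb_j^{2/3}} .
$$
By (1) and the same use of Sudakov's inequality, rounding $w$ with error $\epsilon/2$ adds at most $Cm_L^2/\epsilon^2$ to the logarithmic size. The class therefore has metric entropy at most $CR^2/\epsilon^2$, where
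$$
R=r\sqrt h\,\Big(\sum_tb_t^{2/3}\Big)^{3/2}=C_0^2Kr\sqrt h\,\Psi_L(\lambda).
$$
Also $|f|\le m_L\le R$. Dudley's integral from $R/\sqrt N$ to $R$ bounds the Rademacher complexity by $CR\log N/\sqrt N$. Contraction and the bounded differences inequality finish the proof. ∎

*Proof of Theorem 3.1.* Since $\lambda>\gamma_h(P)$, the first hypothesis of Lemma 4.1 holds with $Q=I$ and some finite $C_0$. Since $\|X\|_F\le\sqrt nB$, the second holds with $K=\kappa(1+\|P\|)B$. Every network in the class satisfies the Frobenius constraint with $r=\sqrt h$. ∎

### A.2 Proof of the lower bound (Lemma 4.2 and Theorem 3.5)

*Proof of Lemma 4.2.*

**Prescribing slopes.** Since $\phi$ is absolutely continuous, it has points of differentiability $p,q$ with $\phi'(p)<\alpha'$ and $\phi'(q)>\beta'$. Hence there is $z_0>0$ such that, for $0<|z|\le z_0$, the quotient $(\phi(a+z)-\phi(a))/z$ is below $\alpha'$ at $a=p$ and above $\beta'$ at $a=q$. Put $a_0=\max(|p|,|q|)$. By continuity in $a$, for every $j\in[\alpha',\beta']$ and $|z|\le z_0$, there is $|a|\le a_0$ with
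$$
\phi(a+z)-\phi(a)=jz. \tag{2}
$$

**The readout.** Write $Z_{t+1}=P(J_t\odot Z_t)W_{t+1}$ for $t<L$. Some column $z$ of $Z_L$ has $\|z\|_1/n\ge c_0\lambda^{L-1}$. Let $w$ be the coordinate vector that selects this column.

Consider gates equal to $\beta'$ on the positive entries of $z$ and $\alpha'$ elsewhere, and then the opposite choice. The two gated means of $z$ differ by $(\beta'-\alpha')\|z\|_1/n$. One of these choices, which we call $J_L$, therefore satisfies
$$
\big|\tfrac1n\mathbf 1^\top(J_L\odot Z_L)w\big|\ge\tfrac12(\beta'-\alpha')c_0\lambda^{L-1}. \tag{3}
$$

**The networks.** Let $\eta=\min\big(z_0\lambda^{1-L},\,(8N)^{-1/2}\big)$. By (2), there are matrices $\bar Y_t$ with entries in $[-a_0,a_0]$ such that
$$
\phi(\bar Y_t+\eta Z_t)-\phi(\bar Y_t)=\eta\,J_t\odot Z_t\qquad(1\le t\le L).
$$
Put $b=2a_0(1+\kappa\|P\|)\sqrt{nh}$. For $i\le2N$, define the input
$$
X_i=[\,bI_n,\ \ e_i^\top\otimes Z_1\,].
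$$
Its norm is at most $b+\sqrt{nh}$. For $\sigma\in\{0,1\}^{2N}$, use $W_1=0$, the matrices $W_t$ above for $t\ge2$, and
$$
U_1=\begin{pmatrix}\bar Y_1/b\\ \eta\,\sigma\otimes I_h\end{pmatrix},\qquad
U_t=\begin{pmatrix}\big(\bar Y_t-P\phi(\bar Y_{t-1})W_t\big)/b\\0\end{pmatrix}\quad(t\ge2).
$$
Each block has norm at most $1/2$, so the resulting network $f_\sigma$ lies in $\mathcal H_{L,h}$.

On input $X_i$, induction gives $Y_t=\bar Y_t+\sigma_i\eta Z_t$. Thus $f_\sigma(X_i)=y_0+\sigma_i\Delta$, where $y_0$ and $\Delta$ do not depend on $i$ or $\sigma$. By (3),
$$
|\Delta|\ge\tfrac12(\beta'-\alpha')\,c_0\min\big(z_0,\ \lambda^{L-1}/\sqrt{8N}\big).
$$

**The distribution.** Draw $\sigma$ uniformly. Let examples be $(X_i,f_\sigma(X_i))$ with $i$ uniform. With probability at least $1/2$, the test index does not occur in the training set, and its bit is then independent of the training set. Since $\min(1,|y-y'|)$ is a metric, the conditional expected loss is at least $\frac12\min(1,|\Delta|)$. Some fixed $\sigma$ therefore forces expected loss at least $\frac14\min(1,|\Delta|)$. As $c_0\le1$, the lemma follows. ∎

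*Proof of Theorem 3.5.* By Berger–Wang, some product $\Pi=T_p\cdots T_1$ has $\rho(\Pi)>\lambda^p$. The spectral radius is continuous, so we may move all its gates into a closed subinterval of $(\alpha,\beta)$ and keep this inequality. Write $\rho(\Pi)=\lambda_1^p$, where $\lambda_1>\lambda$.

There is a real invariant subspace of dimension one or two on which $\Pi/\lambda_1^p$ is similar to an orthogonal map. Take $Z_1\ne0$ in it, and apply $T_1,\dots,T_p$ periodically. The ratio $\|Z_t\|_F/\lambda_1^{t-1}$ is bounded above and away from zero at the times $t\equiv1\pmod p$. The same then holds at all times, by comparison with the preceding and following such times. After rescaling $Z_1$, Lemma 4.2 applies with rate $\lambda_1$ and some $c_0>0$. ∎

### A.3 Proof of the width separation (Theorem 3.2)

*Proof of Lemma 4.3.* Let $g$ be standard normal and let $G=u+g$, where $u\ge0$. The conditional mean of $\operatorname{sign}G$ given $|G|$ is $\tanh(u|G|)$, which is nondecreasing in $|G|$. Chebyshev's association inequality gives
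$$
\frac{d}{du}(\mathbb E|G|)^2=2\,\mathbb E|G|\ \mathbb E\operatorname{sign}G\le2\,\mathbb EG=2u .
$$
Integrating and rescaling, we get $\mathbb E|u+sg|\le\sqrt{u^2+\omega^2s^2}$ for all real $u,s$.

Condition on $u=\sum_{j\in I}a_j\xi_j$, and put $s^2=\sum_{j\notin I}a_j^2$. If $s>0$, normal approximation lets us replace the remaining sum by $sg$, at a cost of at most
$$
3\sum_{j\notin I}|a_j|^3/s^2\le3\max_{j\notin I}|a_j| .
$$
If $s=0$, no replacement is needed. Jensen's inequality gives $\mathbb E\sqrt{u^2+\omega^2s^2}\le\|M_Ia\|$. ∎

We now choose the matrices. Let $\xi_v,\zeta_v\in\mathbb R^k$, for $v\le n/2$, be independent vectors with independent entries. The entries are either all uniform signs or all standard normal. Set $\xi_{v+n/2}=\xi_v$ and $\zeta_{v+n/2}=-\zeta_v$. Let $\Xi$ and $\Upsilon$ have rows $\xi_v/\sqrt n$ and $\zeta_v/\sqrt n$. By construction,
$$
\Upsilon^\top\Xi=0 .
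$$
Write $\nu(a)=\mathbb E|\langle\xi_1,a\rangle|$.

**Proposition A.1.** *For every $0<\epsilon\le0.1$, there is an even integer $C_\epsilon$ with the following properties.*

*(i) If $k\ge C_\epsilon$ and $n=C_\epsilon k$, then with positive probability*
$$
\|\Xi^\top\Xi-I\|\le\epsilon,\qquad\|\Upsilon^\top\Upsilon-I\|\le\epsilon,
$$
*all of $\|\xi_v\|^2/k$ and $\|\zeta_v\|^2/k$ lie in $[1-\epsilon,1+\epsilon]$, and*
$$
\big\langle|\Xi a|,|\Upsilon u|\big\rangle\le\nu(a)\nu(u)+\epsilon\|a\|\|u\|\qquad\text{for all }a,u\in\mathbb R^k. \tag{4}
$$

*(ii) If $k\ge C_\epsilon p$, there is an orthogonal $k\times k$ matrix $F$ all of whose $p\times p$ submatrices have norm at most $\epsilon$.*

*Proof.* (i) The first two estimates are the standard covariance bounds for subgaussian vectors. The row norm estimates fail with probability at most $2ne^{-c\epsilon^2k}$.

For fixed unit vectors $a,u$, the left side of (4) is an average of $n/2$ independent variables. They have mean $\nu(a)\nu(u)$ and bounded subexponential norm. By Bernstein's inequality, the average exceeds its mean by $\epsilon/2$ with probability at most $e^{-c\epsilon^2n}$. Take a union bound over the at most $(36/\epsilon)^{2k}$ pairs from an $(\epsilon/12)$-net of the sphere. Since $\|\Xi\|\|\Upsilon\|\le2$ and $\nu$ is $1$-Lipschitz, passing from the net to the sphere costs at most $\epsilon/2$. The total failure probability is below one for large $C_\epsilon$.

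(ii) Let $F$ be Haar distributed. For fixed unit vectors $x,y$, we have $\Pr(|y^\top Fx|>\epsilon/2)\le2e^{-k\epsilon^2/8}$. It suffices to control this quantity on $\frac14$-nets of the unit spheres of all $p$-dimensional coordinate subspaces. There are at most $(9ek/p)^{2p}$ pairs of net points, so the union bound succeeds when $k/p$ is large enough. ∎

*Proof of Theorem 3.2.* Since $\lambda\omega<1$, we can fix $0<\epsilon\le0.1$ such that
$$
\lambda_0:=\frac{\lambda\omega(1+\epsilon)(1+12\epsilon)}{(1-\epsilon)^2}<1 .
$$
Let $p=\lceil h/\epsilon^2\rceil$, $k=C_\epsilon p$ and $n=C_\epsilon k$. Take $\Xi,\Upsilon,F$ from Proposition A.1, using sign entries, and define
$$
P=\frac{\lambda}{(1-\epsilon)^2\tau}\ \Xi F\Upsilon^\top .
$$
Then $P^2=0$, and $\|P\|$ is bounded in terms of $\lambda$ and $\phi$.

**Width $k$.** Let $R=n\,\Xi\odot\Upsilon$. Its entries are signs, and $R\odot\Xi=\Upsilon$. Define
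$$
J_{vq}=m+(1-\epsilon)\tau R_{vq},\qquad W=(1-\epsilon)(\Upsilon^\top\Upsilon)^{-1}F^\top .
$$
These gates lie strictly inside $[\alpha,\beta]$, and $\|W\|\le1$. Since $\Upsilon^\top\Xi=0$,
$$
P(J\odot\Xi)W=\frac{\lambda}{1-\epsilon}\,\Xi F\,\Upsilon^\top\Upsilon\,W=\lambda\,\Xi .
$$
Hence $\gamma_k(P)\ge\lambda$. Apply Lemma 4.2 at width $k$, with $Z_t=\lambda^{t-1}\sqrt n\,\Xi$ and $c_0=1$. This proves (b), with $B=O(\sqrt{nk})=O(h)$.

**Width $h$.** After one layer map, the state has the form $\Xi E$ with $E\in\mathbb R^{k\times h}$. Write the next gates as $J_{vq}=m+\tau R_{vq}$, where now $R\in[-1,1]^{n\times h}$ is arbitrary. The next state is
$$
\frac{\lambda}{(1-\epsilon)^2}\ \Xi FE'W,\qquad E'=\Upsilon^\top(R\odot\Xi E). \tag{5}
$$
Let $I(E)$ be the set of indices $j$ such that $|a_j|>\epsilon\|a\|$ for some column $a$ of $E$. There are only $h$ columns, so $|I(E)|\le p$. Define the potential
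$$
V(E)=\|M_{I(E)}E\|_F,\qquad\text{so that}\quad\omega\|E\|_F\le V(E)\le\|E\|_F .
$$
Put $I=I(E)$, $I'=I(E')$ and $I''=I(FE'W)$.

*Step 1: the gates.* Let $a,b$ be corresponding columns of $E,E'$, and let $u=M_{I'}^{-2}b$. By (4),
$$
\|M_{I'}^{-1}b\|^2=\langle u,b\rangle\le\big\langle|\Xi a|,|\Upsilon u|\big\rangle\le\nu(a)\nu(u)+\epsilon\|a\|\|u\| .
$$
Lemma 4.3 and the definitions of $I$ and $I'$ give
$$
\nu(a)\le(1+3\epsilon\omega^{-1})\|M_Ia\|,\qquad\nu(u)\le(1+3\epsilon\omega^{-2})\|M_{I'}^{-1}b\| .
$$
Also $\|a\|\|u\|\le\omega^{-2}\|M_Ia\|\,\|M_{I'}^{-1}b\|$. For $\epsilon\le0.1$,
$$
(1+3\epsilon\omega^{-1})(1+3\epsilon\omega^{-2})+\epsilon\omega^{-2}\le1+12\epsilon .
$$
Thus $\|M_{I'}^{-1}b\|\le(1+12\epsilon)\|M_Ia\|$. Summing squares over the columns gives
$$
\|M_{I'}^{-1}E'\|_F\le(1+12\epsilon)V(E). \tag{6}
$$

*Step 2: the matrix $F$.* Let $x$ be a unit vector whose parts on and off $I'$ have norms $s$ and $t$. Put $y=FM_{I'}x$. Then $\|y\|^2=s^2+\omega^2t^2$. By Proposition A.1(ii), the restriction $y_{I''}$ has norm at most $\epsilon s+\omega t$. Therefore
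$$
\begin{aligned}
\|M_{I''}y\|^2&=\omega^2\|y\|^2+(1-\omega^2)\|y_{I''}\|^2\\
&\le\omega^2(s^2+\omega^2t^2)+(1-\omega^2)(\omega^2t^2+2\epsilon+\epsilon^2)\\
&\le\omega^2(1+\epsilon)^2 .
\end{aligned}
$$
The last line uses $s^2+t^2=1$ and $1-\omega^2\le\omega^2$. Hence $\|M_{I''}FM_{I'}\|\le\omega(1+\epsilon)$.

*Step 3: iteration.* Combining Step 2 with (6) and $\|W\|\le1$,
$$
V(FE'W)\le\|M_{I''}FM_{I'}\|\,\|M_{I'}^{-1}E'\|_F\le\omega(1+\epsilon)(1+12\epsilon)\,V(E).
$$
By (5), each layer map after the first multiplies the potential by at most $\lambda_0$. The first map sends $Z$ to $\Xi E$ with $\|E\|_F=O(\|Z\|_F)$, and $\|\Xi\|\le2$. It follows that
$$
\|T_j\cdots T_1Z\|_F\le C_0\lambda_0^j\|Z\|_F\qquad(j\ge0),
$$
where $C_0$ depends only on $\lambda$ and $\phi$. In particular, $\gamma_h(P)\le\lambda_0<1$.

Apply Lemma 4.1 with $Q=I$, $r=\sqrt h$ and $K=\kappa(1+\|P\|)B=O(h)$. Since $\Psi_L(\lambda_0)$ is bounded in $L$, this proves (a). ∎

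### A.4 Proof of the formula for wide networks (Theorem 3.3)

Padding with zero channels shows that $\gamma_h$ is nondecreasing in $h$. Let $(Q,\lambda)$ be feasible in the definition of $\gamma=\gamma(P)$. If $z_q$ are the columns of $Z$ and $S_q$ contains the gates of column $q$, then
$$
\|P(J\odot Z)W\|_Q^2\le\sum_q\|PS_qz_q\|_Q^2\le\lambda^2\|Z\|_Q^2 .
$$
Hence $\gamma_h\le\gamma$.

For the converse, assume $\gamma>0$. Consider the compact convex set
$$
\mathcal K=\operatorname{conv}\{(PSx)(PSx)^\top-\gamma^2xx^\top:\ \|x\|=1,\ S\in\mathcal S\}.
$$
Suppose it misses the positive semidefinite cone. Strict separation then gives $Q\succeq0$ with $(PSx)^\top Q(PSx)<\gamma^2x^\top Qx$ for all unit $x$ and all $S$. This forces $Q\succ0$. By compactness, $Q$ is feasible for some $\lambda<\gamma$, a contradiction.

So $\mathcal K$ contains a positive semidefinite matrix. By Carathéodory's theorem, that matrix is a convex combination of at most $n(n+1)/2+1$ generators. Absorb the weights into the vectors $x_j$. Let $Z\ne0$ have columns $x_j$, and let $Z'=P(J\odot Z)$ have columns $PS_jx_j$. Then $Z'Z'^\top\succeq\gamma^2ZZ^\top$. Douglas' lemma gives $\|W\|\le1$ with
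$$
P(J\odot Z)W=\gamma Z. \tag{7}
$$
This proves $\gamma_h=\gamma$ for $h>n(n+1)/2$.

Finally, apply Batson–Spielman–Srivastava to the vectors $(x_j,PS_jx_j)\in\mathbb R^{2n}$. Multiply column $j$ of $Z$ and $Z'$ by $\sqrt{s_j}$, and drop the columns with $s_j=0$. We obtain $\tilde Z\neq0$ and $\tilde Z'=P(\tilde J\odot\tilde Z)$, with at most $\lceil2n/\epsilon^2\rceil$ columns, such that
$$
\tilde Z'\tilde Z'^\top\succeq(1-\epsilon)^2\gamma^2ZZ^\top\succeq\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^2\gamma^2\,\tilde Z\tilde Z^\top .
$$
Douglas' lemma now gives a layer map with eigenvalue $\frac{1-\epsilon}{1+\epsilon}\gamma$. ∎

### A.5 Proof of the comparison (Theorem 3.4)

**(a)** Constant gates of absolute value $\kappa$ give $\gamma_1\ge\kappa\rho(P)$. Taking $Q=\Lambda^2$ gives $\gamma\le\kappa\mu(P)$. For symmetric $P$, we have $\rho(P)=\|P\|$.

Suppose $P$ has positive entries, with right and left Perron vectors $u$ and $v$. Put $\Lambda=\operatorname{diag}(\sqrt{v_i/u_i})$ and $M=\Lambda P\Lambda^{-1}$. The positive vector $(\sqrt{u_iv_i})_i$ is an eigenvector of both $M$ and $M^\top$, with eigenvalue $\rho(P)$. It is thus a Perron vector of $M^\top M$, so $\|M\|=\rho(P)$. For nonnegative $P$, use $\mu(P)\le\mu(P+t\mathbf 1\mathbf 1^\top)=\rho(P+t\mathbf 1\mathbf 1^\top)$ and let $t\downarrow0$.

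**(b)** One direction follows from (a). For the other, suppose $\gamma_h=\kappa\|P\|>0$. Then $\gamma=\kappa\|P\|$, and (7) gives $\|J\odot Z\|_F\ge\kappa\|Z\|_F$. The gates lie in $[0,\kappa]$, so $J\odot Z=\kappa Z$. Hence $P^jZW^j=\|P\|^jZ$ for every $j$. This implies $\|P^j\|=\|P\|^j$, and so $\rho(P)=\|P\|$.

For the remaining parts, let $R$ be any diagonal matrix with entries in $[-1,1]$. We will use the identity
$$
\tau R=\tfrac12(S_+-S_-),\qquad S_\pm=mI\pm\tau R\in\mathcal S. \tag{8}
$$

**(c)** Assume $\mu=\mu(P)>0$. We claim that some $\Sigma\succeq0$ of trace one, with $\Sigma'=P\Sigma P^\top$, satisfies
$$
\Sigma'_{vv}\ge\mu^2\Sigma_{vv}\qquad\text{for all }v.
$$
Otherwise, the compact convex set of diagonals of $P\Sigma P^\top-\mu^2\Sigma$ misses the nonnegative orthant. Separation then gives a diagonal $Q\succeq0$ with $P^\top QP\prec\mu^2Q$. This forces $Q\succ0$ and contradicts the definition of $\mu$.

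Draw $x\sim\mathcal N(0,\Sigma')$ and $g\sim\mathcal N(0,\Sigma)$ independently. Define
$$
R_{vv}=\mu\sqrt{\Sigma_{vv}/\Sigma'_{vv}}\ \operatorname{sign}(x_vg_v),
$$
with $R_{vv}=0$ if $\Sigma_{vv}=0$. These entries lie in $[-1,1]$. When $\Sigma_{vv}>0$, we have $\mathbb E|x_v|=\omega\sqrt{\Sigma'_{vv}}$ and $\mathbb E[\operatorname{sign}(g_v)g_u]=\omega\Sigma_{vu}/\sqrt{\Sigma_{vv}}$. Therefore $\mathbb E[(Rx)g^\top]=\omega^2\mu\,\Sigma$.

Let $(Q,\lambda)$ be feasible for $\gamma$. By (8), $\|PRx\|_Q\le(\lambda/\tau)\|x\|_Q$. Cauchy–Schwarz gives
$$
\omega^2\mu\operatorname{tr}(Q\Sigma')=\mathbb E\big[(PRx)^\top Q\,Pg\big]\le\frac\lambda\tau\,\mathbb E\big[\|x\|_Q\|Pg\|_Q\big]\le\frac\lambda\tau\operatorname{tr}(Q\Sigma').
$$
Since $\Sigma'\ne0$, we conclude that $\lambda\ge\omega^2\tau\mu=(\beta-\alpha)\mu/\pi$.

To prove optimality, use Gaussian entries in Proposition A.1(i) and set $P=\Xi\Upsilon^\top$. Now $\nu(a)=\omega\|a\|$. By (4) and $\Upsilon^\top\Xi=0$,
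$$
\|\Upsilon^\top S\,\Xi\|\le\tau(\omega^2+\epsilon)\qquad\text{for all }S\in\mathcal S.
$$
At any width, a layer map therefore sends $\Xi E$ to $\Xi E'$ with $\|E'\|_F\le\tau(\omega^2+\epsilon)\|E\|_F$. Theorem 3.3 gives $\gamma(P)\le\tau(\omega^2+\epsilon)$.

On the other hand, for any positive diagonal $\Lambda$, applying $\Lambda P\Lambda^{-1}$ to $\Lambda\Upsilon$ gives
$$
\|\Lambda P\Lambda^{-1}\|\ge\frac{\|\Lambda\Xi\,\Upsilon^\top\Upsilon\|_F}{\|\Lambda\Upsilon\|_F}\ge(1-\epsilon)\min_v\frac{\|\xi_v\|}{\|\zeta_v\|}\ge(1-\epsilon)^2 .
$$
Letting $\epsilon\to0$ shows that the constant cannot be increased.

**(d)** Let $\lambda>\gamma_1$. Define
$$
\|x\|_*=\sup_{j\ge0}\ \sup_{R_1,\dots,R_j}\ (\tau/\lambda)^j\,\|PR_j\cdots PR_1x\|,
$$
where the $R_i$ are diagonal with entries in $[-1,1]$. By (8), each matrix $\tau^jPR_j\cdots PR_1$ is an average of signed products of $j$ matrices $PS$. The supremum is therefore finite.

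This norm is monotone in the absolute values of the coordinates, and $\|Px\|_*\le(\lambda/\tau)\|x\|_*$. Measure $Z\in\mathbb R^{n\times h}$ by the $\|\cdot\|_*$ norm of its vector of row lengths. The gates expand this quantity by at most $\kappa$, and $W$ does not expand it. By Krivine's theorem, $P$ expands it by at most $K_G\lambda/\tau$. Thus $\gamma_h\le K_G\kappa\lambda/\tau$ for every $h$. Let $\lambda\downarrow\gamma_1$ and apply Theorem 3.3. ∎

### A.6 Proof for mean-centered aggregation (Corollary 4.4)

Let $n$ be a large fourth power, and let $z$ be the indicator vector of a set of $n^{3/4}$ nodes. Include each edge $\{i,j\}$ independently with probability $(1+z_i+z_j)/4$. With high probability,
$$
A=\tfrac14(\mathbf 1\mathbf 1^\top+z\mathbf 1^\top+\mathbf 1z^\top)+E,\qquad\|E\|=O(\sqrt n).
$$
Put $\Pi=I-\frac1n\mathbf 1\mathbf 1^\top$ and $u=\Pi z$. Then $P=\frac14u\mathbf 1^\top+\Pi E$. Since $\|u\|=\Theta(n^{3/8})$, we have $\|P\|=\Theta(n^{7/8})$. Also
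$$
\rho(P)=\rho(\Pi A\Pi)=\|\Pi E\Pi\|=O(\sqrt n).
$$

The entries of $u$ are $1-n^{-1/4}$ and $-n^{-1/4}$. Let $\Lambda=\operatorname{diag}(|u_i|^{-1/2})$, whose condition number is at most $n^{1/8}$. Let $R=\operatorname{diag}(\operatorname{sign}u_i)$ and $x=\Lambda u$. Then
$$
\Lambda PR\Lambda^{-1}=\tfrac14xx^\top+E',\qquad\|E'\|=O(n^{5/8}),\qquad\|x\|^2=\|u\|_1=(2+o(1))n^{3/4}.
$$
The norm of this matrix is $(\frac12+o(1))n^{3/4}$. So is its spectral radius, by the Bauer–Fike theorem and continuity of the eigenvalues along $\frac14xx^\top+tE'$ for $0\le t\le1$.

Since $R$ is orthogonal and commutes with diagonal matrices,
$$
\rho(PR)\le\mu(P)\le\|\Lambda PR\Lambda^{-1}\| .
$$
Hence $\mu(P)=(\frac12+o(1))n^{3/4}$. Parts (a), (c) and (d) of Theorem 3.4 give $\gamma_h(P)=\Theta(n^{3/4})$ for every $h$. ∎
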